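# Regret-based Recommendation Sets with Lotteries and Surcharges: From Myopic to Sequential Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Viappiani and Boutilier proved that a recommendation set of minimax regret is a myopically optimal choice query. We extend an approximate form of this result to the whole conversation. We assume noiseless choices, utilities that are affine in unknown parameters, and options that may be lotteries over products and may carry a surcharge. For pairs of options and any compact convex set of feasible parameters, we give a randomized strategy that only shows pairs whose max regret is within a factor 25 of optimal. It needs at most $3T-2$ rounds in expectation, where $T$ is the number needed by the best unrestricted deterministic strategy. The constants do not depend on the catalog, the dimension or the target regret. Some slack is necessary: with any factor below 4, exponentially many rounds in $T$ may be required. For sets of any size, any factor above 1 and any positive target regret, we obtain an additive logarithmic overhead.

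**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** recommender systems, preference elicitation, minimax regret, sequential optimality

## 1. INTRODUCTION

The options displayed by a conversational recommender serve two purposes. They are a *recommendation*, since the user may take one and leave. They are also a *query*, since her choice tells the system something about her utility function. Ideally, the system would recommend well in every round and also finish in few rounds.

Viappiani and Boutilier [8] showed that these goals agree over a single round: a set that minimizes setwise max regret also minimizes the worst-case minimax regret left after the response. Their guarantee is *myopic*. It does not compare a sequence of good recommendations with a planned questionnaire, whose early questions may be useful only because of what they allow the system to ask later.

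In this paper we make that comparison. Let $T$ be the number of rounds that the best deterministic questionnaire needs to bring minimax regret down to $\varepsilon$. Call a recommendation set *$c$-optimal* if its max regret, under the current beliefs, is at most $c$ times the least possible for its size. The user is noiseless and her utility is affine in the unknown parameters. We allow lotteries and surcharges, both to our strategies and to the benchmarks against which they are measured.

Our main result concerns pairs and convex beliefs. A randomized strategy that shows only 25-optimal pairs finishes in at most $3T-2$ expected rounds (Theorem 1). For $T=1$ it simply shows an optimal pair, which recovers the myopic theorem. In contrast, for every $c<4$ there are instances with one unknown parameter on which all strategies that show $c$-optimal pairs need $\Omega(2^T)$ rounds (Theorem 4). Thus exact myopic optimization can be exponentially slow, and a constant loss in recommendation quality reduces this gap to a factor of three.

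For sets of any size $k$ and any $c>1$ we prove two other guarantees. With $c$-optimal sets, $T+\log_c(R_0/\varepsilon)$ rounds suffice, where $R_0$ is the initial minimax regret and $\varepsilon>0$ (Theorem 2). If the displayed set is instead compared with the best set of size $k-1$, then $(k-1)^2(T-1)+1$ expected rounds suffice (Theorem 3). All our bounds count interactions; we make no claim about running time.

## 2. BACKGROUND

We first fix the model, then recall the myopic theorem and the work that followed it.

### 2.1 Underlying Decision Problem

Let $\mathbf X$ be a finite set of products. The utility $u(\mathbf x;w)$ of product $\mathbf x$ is an affine function of a parameter vector $w$, which lies in a known nonempty compact set $W\subset\mathbb R^d$. This includes the linear and additive models of [8], where $W$ is a polytope.

An *offer* $z=(p,\pi)$ consists of a lottery $p$ over $\mathbf X$ and a *surcharge* $\pi\ge0$. Its utility is

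$$u(z;w)=\sum_{\mathbf x}p(\mathbf x)\,u(\mathbf x;w)-\pi .$$

Surcharges are available when utility is measured in money and price is subtracted, as in the experiments of [8]. Products are special offers, and a convex combination of offers is an offer.

Write $h(w)=\max_{\mathbf x}u(\mathbf x;w)$. The *regret* of $z$ is $R(z;w)=h(w)-u(z;w)$. As a function of $w$, it is nonnegative, convex, and Lipschitz with a constant independent of $z$.

### 2.2 Regret-based Recommendation and Elicitation

A *slate* $\mathbf Z$ of size $k$ is a list of $k$ offers, with repetition allowed. A *belief* is a nonempty compact set $U\subseteq W$. When shown $\mathbf Z$, the user selects an offer $z$ of greatest utility, breaking ties arbitrarily. The belief is then replaced by the *cell*

$$U[\mathbf Z\to z]=\{w\in U: u(z;w)\ge u(z';w)\ \text{for all } z'\in\mathbf Z\}.$$

Cells of a convex belief are convex.

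**Definition 1** *The setwise max regret, setwise minimax regret and worst-case regret are*

$$SMR(\mathbf Z,U)=\max_{w\in U}\min_{z\in\mathbf Z}R(z;w),$$

$$S_k(U)=\min_{|\mathbf Z|=k}SMR(\mathbf Z,U),$$

$$WR(\mathbf Z,U)=\max_{z\in \mathbf Z}S_1(U[\mathbf Z\to z]),$$

*where empty cells are ignored.*

Thus $S_1$ is ordinary minimax regret. The minimum defining $S_k$ is attained with zero surcharges, and $S_k(U)$ cannot increase when $U$ shrinks. The myopic theorem of [8] rests on two inequalities.

**Observation 1 ([8])** *If $|\mathbf Z|=k$, then $S_k(U)\le WR(\mathbf Z,U)\le SMR(\mathbf Z,U)$.*

For the first, form a slate from a minimax optimal offer for each cell. For the second, note that on each cell the selected offer has the least regret in $\mathbf Z$. It follows that a slate minimizing $SMR$ also minimizes $WR$.

The equivalence was later proved for Bayesian beliefs, with bounds for noisy responses [9]; a unified account is given in [10]. Cohn, Singh and Durfee [3] showed that asking for the best of $k$ decisions is optimal among all Bayesian queries with $k$ responses, and that the corresponding statement for trees of queries fails. Vayanos et al. [7] optimize sequences of comparisons for the worst-case quality of the final recommendation. Greedy choice queries also have sequential guarantees when the objective is posterior entropy [6]. We know of no earlier constant-factor guarantee that holds both for the setwise regret of each displayed set and for the length of the conversation.

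## 3. RECOMMENDATION SETS AS SEQUENTIAL QUERIES

Fix a slate size $k\ge2$ and a target $\varepsilon$ with $0\le\varepsilon<R_0=S_1(W)$. A *strategy* chooses slates adaptively and stops as soon as its belief satisfies $S_1(U)\le\varepsilon$. If the strategy is randomized, the user's parameter is fixed independently of its coins.

**Definition 2** *Let $T_k$ be the least number of rounds within which some deterministic strategy stops, for all users and all ways of breaking ties. A slate $\mathbf Z$ of size $k$ is* $c$-optimal *for $U$ if $SMR(\mathbf Z,U)\le c\,S_k(U)$.*

A knockout tournament on $\mathbf X$ shows that $T_k$ is finite. By Observation 1, a $c$-optimal slate is also within a factor $c$ of the myopically optimal query. The strategy defining $T_k$ is under no such restriction and may display arbitrarily poor offers.

### 3.1 Flat and Steep Beliefs

Any question can be placed inside a good single recommendation. The device is familiar from virtual implementation [1], and a related one hides exploration inside recommendations in [5].

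**Observation 2** *Suppose $S_1(U)<c\,S_k(U)$. For every slate $(q_1,\dots,q_k)$ there is a $c$-optimal slate with the same cells.*

**Proof** Let $z^*$ attain $S_1(U)$, and display the offers $(1-\delta)z^*+\delta q_i$ for some $\delta\in(0,1]$. Every user ranks these as she ranks the $q_i$. Their setwise max regret tends to $S_1(U)$ as $\delta\to0$. ∎

The difficulty lies in beliefs for which a set is much better than a single offer. The need to recommend well then largely dictates the query.

**Definition 3** *A belief $U$ is* steep *if $S_1(U)\ge25\,S_2(U)>0$, and* flat *otherwise.*

We will leave steep beliefs by using a surcharge to move the boundary between the two cells. As an illustration, take three products with utilities $0$, $1000w$ and $-1000w-999$ on $W=[-1,1]$. Suppose the first two are shown and the user selects the first. The belief becomes $[-1,0]$, and the next pair must devote a slot to the third product. If the second product had carried a surcharge of 1, the belief would have become $[-1,0.001]$. There $S_1=1$ and $S_2>0.99$, so Observation 2 lets the system ask anything.

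To show that a suitable surcharge exists in general, we need an estimate of minimax regret on beliefs that admit a good pair. Let $H(P,N)=PN/(P+N)$ if $P,N>0$, and $H(P,N)=0$ otherwise. On the open positive quadrant, $H$ is concave, strictly increasing in each argument, and less than $\min(P,N)$.

**Lemma 1** *Let $C$ be a convex belief and let $SMR((p,q),C)\le\beta$. Let $P$ and $-N$ be the maximum and minimum of $u(q;w)-u(p;w)$ on $C$. Then*

$$|S_1(C)-H(P,N)|\le\beta .$$

**Proof** If $P\le0$ or $N\le0$, one offer is at least as good as the other throughout $C$, so $S_1(C)\le\beta$.

Otherwise let $\lambda=P/(P+N)$. The offer $(1-\lambda)p+\lambda q$ falls short of the better of $p$ and $q$ by at most $\max\{(1-\lambda)P,\lambda N\}=H(P,N)$. This gives the upper bound on $S_1(C)$.

For the lower bound, let $w^+$ and $w^-$ attain $P$ and $-N$. The offers $p$ and $q$ tie at $w^0=(1-\lambda)w^++\lambda w^-$, so $h(w^0)\le u(p;w^0)+\beta$. Also $h(w^+)\ge u(p;w^+)+P$ and $h(w^-)\ge u(p;w^-)$. Any offer $z$ has $u(z;w^0)\le h(w^0)$, and hence

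$$\begin{aligned}(1-\lambda)R(z;w^+)+\lambda R(z;w^-)&\ge(1-\lambda)h(w^+)+\lambda h(w^-)-h(w^0)\\&\ge(1-\lambda)P-\beta\\&=H(P,N)-\beta.\qquad ∎\end{aligned}$$

### 3.2 Near-optimal Sequential Elicitation with Pairs

Fix a steep convex belief $U$. Let $s=S_2(U)$, let $(a,b)$ be an optimal pair, and put $v(w)=u(b;w)-u(a;w)$. The range of $v$ on $U$ is an interval $[-N,P]$. Lemma 1 gives $H(P,N)\ge24s$, so

$$P>24s,\qquad N>24s. \tag{1}$$

For $|t|\le8s$ define the convex beliefs

$$A(t)=\{w\in U:v(w)\le t\},\qquad B(t)=\{w\in U:v(w)\ge t\}.$$

Obtain the pair $\mathbf Z_t$ from $(a,b)$ by adding a surcharge $t$ to $b$ if $t\ge0$, and a surcharge $-t$ to $a$ if $t<0$. Its cells are $A(t)$ and $B(t)$, and

$$SMR(\mathbf Z_t,U)\le s+|t|\le9s. \tag{2}$$

We seek two overlapping flat cells, one of each kind. The first is found by a gluing argument.

**Lemma 2** *At least one of $A(4s)$ and $B(-4s)$ is flat.*

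**Proof** Offer $a$ has regret at most $5s$ on $A(4s)$, and so does $b$ on $B(-4s)$. Suppose both sets are steep. Then there are a pair $(a',b')$ for $A(4s)$ and a pair $(a'',b'')$ for $B(-4s)$, each with setwise max regret at most $\beta=s/5$.

Say that an offer *serves* $w$ if its regret at $w$ is at most $\beta$. No offer serves both a point of $U$ with $v\ge4s$ and a point of $U$ with $v\le-2s$. Indeed, by convexity it would serve the segment between them. But Lemma 1, applied to $(a,b)$, shows that this segment has minimax regret at least $H(4s,2s)-s=s/3>\beta$. Likewise, no offer serves both a point with $v\le-4s$ and a point with $v\ge2s$.

By (1), there are $w^+,w^-\in U$ with $v(w^\pm)=\pm4s$. Name the offers so that $b'$ serves $w^+$ and $a''$ serves $w^-$. The previous paragraph implies that, within $U$:

- $a'$ serves every point with $v\le-2s$, and $b''$ serves every point with $v\ge2s$;
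- since $b''$ serves $w^+$, offer $a''$ serves every point with $-4s\le v\le-2s$;
- since $a'$ serves $w^-$, offer $b'$ serves every point with $2s\le v\le4s$.

We claim that $SMR((a',b''),U)\le4\beta$. Let $w\in U$ be served by neither $a'$ nor $b''$. Then $|v(w)|<2s$, so $w$ lies in both sets and is served by both $b'$ and $a''$.

Suppose $v(w)\le0$. There is a point $y=(1-\lambda)w^-+\lambda w$ with $v(y)=-2s$ and $\lambda\in[1/2,1)$. Both $a'$ and $a''$ serve $w^-$ and $y$. Hence the affine function $f=u(a'';\cdot)-u(a';\cdot)$ has absolute value at most $\beta$ at these two points, and

$$f(w)=\frac{f(y)-(1-\lambda)f(w^-)}{\lambda}\le\frac{2-\lambda}{\lambda}\,\beta\le3\beta .$$

Therefore $R(a';w)=R(a'';w)+f(w)\le4\beta$. If $v(w)\ge0$, the same argument with $w^+$, $b'$ and $b''$ gives $R(b'';w)\le4\beta$.

This proves the claim. It implies $S_2(U)\le4s/5<s$, a contradiction. ∎

The second cell is found by tuning the surcharge. As long as $A(t)$ is steep, its minimax regret is nearly concave in $t$. We show that this would force the regret to reach zero as $t$ decreases.

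**Lemma 3** *There is $t\in(-4s,8s]$ such that $A(t)$ is flat.*

**Proof** Let $\alpha(t)=S_1(A(t))$. This function is nondecreasing. It is also continuous on $[-8s,8s]$. To see this, let $t'<t$, and move any point of $A(t)$ a fraction $(t-t')/(t+N)$ of the way toward a minimizer of $v$. The new point lies in $A(t')$, and regret is uniformly Lipschitz.

Suppose $A(t)$ is steep for all $t\in(-4s,8s]$. We first prove that, for $\tau<t$ in this interval,

$$\alpha(\tau)>\frac{\alpha(t)}{25}\quad\Longrightarrow\quad\alpha\!\left(\frac{t+3\tau}{4}\right)>\frac{\alpha(t)}{5}. \tag{3}$$

Let $\beta=\alpha(t)/25$. Since $A(t)$ is steep, some pair $(p,q)$ has setwise max regret at most $\beta$ on $A(t)$. For $r\in[\tau,t]$, let $P(r)$ and $-N(r)$ be the maximum and minimum of $u(q;\cdot)-u(p;\cdot)$ on $A(r)$. The functions $P(\cdot)$ and $N(\cdot)$ are nondecreasing. They are concave because

$$\lambda A(r)+(1-\lambda)A(r')\subseteq A(\lambda r+(1-\lambda)r')\qquad(0\le\lambda\le1).$$

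Put $\psi(r)=H(P(r),N(r))$. Lemma 1 gives $|\alpha-\psi|\le\beta$ on $[\tau,t]$. If $\alpha(\tau)>\beta$, then $\psi(\tau)>0$. So $P(\cdot)$ and $N(\cdot)$ are positive on $[\tau,t]$, and $\psi$ is concave there. Consequently,

$$\alpha\!\left(\frac{t+3\tau}{4}\right)\ge\frac{\alpha(t)}4+\frac{3\alpha(\tau)}4-2\beta>\left(\frac14+\frac3{100}-\frac2{25}\right)\alpha(t)=\frac{\alpha(t)}5 .$$

This proves (3).

Offer $a$ shows that $\alpha(0)\le s$. By Lemma 1 and (1),

$$\alpha(8s)>H(8s,24s)-s=5s.$$

Set $t_0=8s$, and choose $t_1\in(0,8s)$ with $\alpha(t_1)=\alpha(t_0)/5$. Let $t_*=t_1-(t_0-t_1)/2$, so that $t_*>-4s$.

We extend $t_0,t_1$ to a decreasing sequence with $\alpha(t_j)=5^{-j}\alpha(t_0)$, in which each gap is at most a third of the preceding gap. Given $t_0,\dots,t_{j+1}$, put

$$\tau=t_{j+1}-(t_j-t_{j+1})/3 .$$

Summing the gaps shows that $\tau>t_*$. Since $t_{j+1}=(t_j+3\tau)/4$, the contrapositive of (3) gives $\alpha(\tau)\le\alpha(t_j)/25$. By continuity there is $t_{j+2}\in[\tau,t_{j+1})$ with $\alpha(t_{j+2})=\alpha(t_j)/25$, as required.

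All terms of the sequence exceed $t_*$, so $\alpha(t_*)=0$. Then $S_2(A(t_*))=0$ and $A(t_*)$ is flat, a contradiction. ∎

**Lemma 4** *For every steep convex belief there are two 9-optimal pairs with the following property. For each user in the belief, at least one of them leads to a flat belief, however she breaks ties.*

**Proof** By Lemma 2, after exchanging $a$ and $b$ if necessary, $B(-4s)$ is flat. Take $t$ from Lemma 3. The pairs $\mathbf Z_{-4s}$ and $\mathbf Z_t$ are 9-optimal by (2). If $v(w)>-4s$, the first leads user $w$ to $B(-4s)$. Otherwise $v(w)<t$, and the second leads her to $A(t)$. In both cases her preference is strict. ∎

**Theorem 1** *Let $W$ be convex and $k=2$. There is a randomized strategy that displays only 25-optimal pairs of offers and stops after at most $3T_2-2$ rounds in expectation, for every user and every way of breaking ties.*

**Proof** Let $\sigma$ be the decision tree of a strategy that stops within $T=T_2$ rounds. We maintain our own belief $U$ and a node $\nu$ of $\sigma$, starting with $W$ and the root. While $S_1(U)>\varepsilon$, apply the first applicable rule.

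1. If $S_2(U)\le\varepsilon$, show an optimal pair.
2. If $U$ is flat, ask the query at $\nu$ by means of Observation 2. Move $\nu$ to the child given by the response.
3. Otherwise, show one of the two pairs of Lemma 4, chosen by a fair coin.

When rule 2 applies we have $S_2(U)>0$, so flatness means $S_1(U)<25S_2(U)$. Thus every displayed pair is 25-optimal. The belief $U$ stays convex, and it is always contained in the belief $W_\nu$ that $\sigma$ holds at $\nu$.

By Observation 1, rule 1 ends the conversation. If $\nu$ is a leaf, then $S_1(U)\le\varepsilon$ and we have stopped. If $\nu$ is an internal node of depth $T-1$, its query has worst-case regret at most $\varepsilon$ on $W_\nu$. Observation 1 then gives $S_2(U)\le S_2(W_\nu)\le\varepsilon$. Hence rules 2 and 3 are used only at depths $0,\dots,T-2$.

At each such depth, rule 2 is used at most once. Conditional on the past, each use of rule 3 produces a flat belief with probability at least $1/2$. After that we stop or use rule 1 or 2. So rule 3 is used at most twice in expectation at each depth, and the expected total is at most $3(T-1)+1$. ∎

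The bound on recommendation quality holds for every outcome of the coins. The proof also applies to any deterministic questionnaire $\sigma$, with its depth in place of $T_2$, and it only needs the next question of $\sigma$.

One may require the *final* recommendation to be a plain product, both in our strategy and in the definition of $T_2$. The theorem remains true if the stopping test and rule 1 are restricted to products. Rule 2 still has $S_2(U)>0$, because a pair of offers with zero regret yields a pair of products with zero regret: take any product from the support of each.

### 3.3 Strategies for Larger Sets

The next two results hold for every $k\ge2$ and do not require $W$ to be convex. The first takes a myopic step whenever that step reduces regret by a fixed factor. A similar alternation between greedy and "safety" steps is used in adaptive approximation [2].

**Theorem 2** *Let $c>1$ and $\varepsilon>0$. There is a deterministic strategy that displays only $c$-optimal slates of $k$ offers and stops in fewer than $T_k+\log_c(R_0/\varepsilon)$ rounds.*

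**Proof** Follow an optimal tree as in Theorem 1, with these rules. If $S_k(U)\le\varepsilon$, show an optimal slate and finish. Otherwise, if $S_1(U)<c\,S_k(U)$, ask the next query of the tree using Observation 2. As before, these two rules account for at most $T_k$ rounds.

In the remaining case, show an optimal slate. By Observation 1, this divides $S_1$ by at least $c$. The $n$th time this case occurs, we have

$$\varepsilon<S_k(U)\le S_1(U)/c\le R_0c^{-n}.$$

Hence $n<\log_c(R_0/\varepsilon)$. ∎

The dependence on $\varepsilon$ disappears if one slot is set aside for elicitation.

**Theorem 3** *Let $c>1$. There is a randomized strategy whose slates of $k$ offers always satisfy $SMR(\mathbf Z,U)\le c\,S_{k-1}(U)$, and which stops after at most $(k-1)^2(T_k-1)+1$ rounds in expectation for every user.*

**Proof** Whenever $S_k(U)\le\varepsilon$, finish with an optimal slate. As in Theorem 1, it is enough to simulate $T_k-1$ queries of an optimal tree. Replace each by a knockout tournament of $k-1$ comparisons. After the tournament, the belief lies in the cell of its winner.

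To compare $q$ with $q'$, let $(z_1,\dots,z_{k-1})$ attain $S_{k-1}(U)$, which is positive since $S_k(U)>\varepsilon$. Let $q^-$ be $q$ with an extra surcharge of 1. Choose $i$ uniformly from $\{1,\dots,k-1\}$ and display

$$(1-\delta)z_i+\delta q,\qquad(1-\delta)z_i+\delta q',\qquad(1-\delta)z_j+\delta q^-\quad(j\ne i).$$

For small $\delta>0$, this slate has setwise max regret at most $c\,S_{k-1}(U)$. Selection of either of the first two offers settles the comparison. Such a selection is certain if $z_i$ is among the user's favorites in $(z_1,\dots,z_{k-1})$, which has probability at least $1/(k-1)$. After a failure we repeat with the updated belief. Each comparison therefore takes at most $k-1$ expected rounds. ∎

## 4. LIMITS OF SEQUENTIAL GUARANTEES

We now show that the slack, the convexity assumption and the lotteries in Theorem 1 are all needed. We also show that the factor in the number of rounds must grow with $k$.

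**The need for slack** One unknown parameter is enough to make myopic optimization exponentially slow.

**Theorem 4** *Fix $k\ge2$ and $1\le c<(k/(k-1))^2$. For all large $m$ there is an instance with $W=[0,1]$, $\log(R_0/\varepsilon)=\Theta(m)$ and $T_k\le\lceil\log_2(m+2)\rceil$, on which every strategy that displays only $c$-optimal slates takes $\Omega(m)$ rounds for the user $w=0$.*

**Proof** Choose $\delta\in(0,1/4]$ so small that

$$\mu=\sqrt{c\,(1/k+2\delta)^2+4\delta^2}<\frac1{k-1},$$

and let $\theta=1-(k-1)\mu$. Let $G=\{0\}\cup\{(1-\delta)^j:0\le j\le m\}$. For each $g\in G$ include a product with utility

$$2gw-g^2=w^2-(w-g)^2.$$

Comparing the products of two neighboring grid points tells us on which side of their midpoint $w$ lies. Binary search therefore reaches zero regret in $\lceil\log_2(m+2)\rceil$ rounds.

Let $t_*=(1-\delta)^m/\delta$, which is below 1 for large $m$, and let $\varepsilon=t_*^2/8$. Suppose the belief is $[0,t]$ with $t\ge t_*$. Each of its points is within $\delta t$ of $G$, so $w^2-\delta^2t^2\le h(w)\le w^2$ there. Taking grid points near the centers of $k$ equal subintervals gives

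$$S_k([0,t])\le t^2(1/k+2\delta)^2/4 .$$

For a subinterval $I$ of length $\ell$, comparing the regret of any offer at the endpoints and the midpoint gives

$$S_1(I)\ge\ell^2/4-\delta^2t^2 .$$

In particular, $S_1([0,t])\ge3t^2/16>\varepsilon$, so the strategy has not stopped.

By Observation 1 and the two displayed bounds, every cell of a $c$-optimal slate has length at most $\mu t$. The $k$ cells cover $[0,t]$, so each has length at least $\theta t$. The next belief for user $0$ is thus $[0,t']$ with $t'\ge\theta t$.

Stopping therefore requires at least $\log(1/t_*)/\log(1/\theta)=\Omega(m)$ rounds. Finally, $3/16\le R_0\le1$, so $\log(R_0/\varepsilon)=\Theta(m)$. ∎

The upper bound on $S_k$ in this proof uses only products. The conclusion therefore also applies to the exact setwise minimax regret strategy in the original model of [8].

**The need for convexity** On nonconvex beliefs no constant slack suffices.

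**Observation 3** *For every $c\ge1$ and $m\ge1$ there is an instance with finite $W$ and $T_2\le\lceil\log_2(m+1)\rceil$ on which $c$-optimal pairs require $m$ rounds for some fixed user.*

**Proof** Fix $\gamma>c$, and let $\eta=1-c/\gamma$, $M=2/\eta$ and $\varepsilon=\gamma^{-m-1}$. Let $W$ consist of the unit vectors $e_0,\dots,e_m$. Product $\mathbf x_0$ has utility zero. For $1\le j\le m$, product $\mathbf x_j$ has utility $\gamma^{-j}$ at $e_j$ and $-M$ at the other points.

For nonempty $J\subseteq\{1,\dots,m\}$, compare the uniform lottery on $\{\mathbf x_j:j\in J\}$ with $\mathbf x_0$ at a surcharge slightly below $M$. This tests whether the user's index lies in $J$, and gives the bound on $T_2$.

Suppose $U=\{e_0,e_j,\dots,e_m\}$ with $1\le j\le m$. Call an offer *special* if its regret at $e_j$ is at most $c\gamma^{-j-1}$. A special offer puts probability at least $\eta$ on $\mathbf x_j$, so its regret at every other point is at least $\eta M-1=1$. In particular, $S_1(U)>\varepsilon$.

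The pair $(\mathbf x_0,\mathbf x_j)$ shows that $S_2(U)\le\gamma^{-j-1}$. A $c$-optimal pair therefore consists of a special offer and a nonspecial offer whose regret is below 1 on $U\setminus\{e_j\}$. The response of user $e_0$ removes exactly $e_j$. Hence $m$ rounds are needed. ∎

In this instance $\log_c(R_0/\varepsilon)\le m\log_c\gamma$ when $c>1$. Letting $\gamma\downarrow c$ and $m\to\infty$ shows that the coefficient 1 of the logarithm in Theorem 2 cannot be reduced for pairs.

**The need for lotteries** Surcharges alone do not suffice either.

**Observation 4** *For every $c\ge1$ and $m=2^r$ there is an instance with convex $W$ and $\varepsilon=0$ that is solved by $r+1$ comparisons of products, but on which $c$-optimal pairs require $m$ rounds for some fixed user if only surcharged products are available.*

**Proof** Let $W$ be the simplex with vertices $e_0,\dots,e_m$, and fix $M>c$. The products have utilities

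$$u(\mathbf x_0;w)=0,\qquad u(\mathbf x_j;w)=w_j-M(1-w_j),\qquad u(\mathbf y_J;w)=\sum_{j\in J}w_j-M-1,$$

for $1\le j\le m$ and $J\subseteq\{1,\dots,m\}$. Repeatedly split the remaining indices into halves $J,J'$, compare $\mathbf y_J$ with $\mathbf y_{J'}$, and keep the winning half. Every discarded index has $w_j\le1/2$, so its product is worse than $\mathbf x_0$. Comparing the survivor with $\mathbf x_0$ gives zero regret.

Product $\mathbf x_0$ has regret at most 1. While $e_0$ is feasible, a $c$-optimal pair must therefore contain $\mathbf x_0$ at a surcharge of at most $c$. User $e_0$ selects such an offer, and her response removes at most one vertex. Minimax regret stays positive while any vertex other than $e_0$ remains. ∎

**The dependence on set size** No bound of the form $O(T_k)$ holds uniformly in $k$.

**Observation 5** *For all $c\ge1$, $k\ge2$ and $T\ge1$ there is an instance with convex $W$, $\varepsilon=0$ and $T_k\le T$, on which every randomized strategy displaying only $c$-optimal slates takes at least $(T-1)\log_2k-2$ expected rounds for some user.*

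**Proof** Let $n=k^T$, $\gamma>16cn$ and $W=[0,n]$. For $0\le j<n$, let

$$u(\mathbf x_j;w)=\sum_{l=1}^j\gamma^{-l}(w-l).$$

Product $\mathbf x_j$ is optimal on $[j,j+1]$. By choosing surcharges, any $k$ distinct products can be made to divide $W$ at any $k-1$ prescribed points. So $T_k\le T$.

Place user $j$ at $j+1/2$. She breaks ties in favor of the greatest slope, and then by position in the slate. Suppose the current interval contains at least $k-1$ users, the first of whom is $i$. The products $\mathbf x_{i-1},\dots,\mathbf x_{i+k-2}$, omitting $\mathbf x_{-1}$ if it occurs, show that $S_k\le2n\gamma^{-(i+k-1)}$.

For $i<j\le i+k-2$, Lemma 1 shows that $[j-1/4,j+1/4]$ has minimax regret $\gamma^{-j}/8>cS_k$. The upper envelope of a $c$-optimal slate must therefore have a breakpoint in each of these $k-2$ intervals. It has at most one other breakpoint. Hence all users except the first $k-2$ give at most two distinct responses.

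Let $f(t)$ be the largest number of users for whom a deterministic strategy of this kind stops within $t$ rounds, starting from any interval. We have $f(0)=1$ and $f(t)\le k-2+2f(t-1)$, so $f(t)\le k2^t$.

Put $L=\lfloor(T-1)\log_2k\rfloor$. A uniformly random user needs at least $\sum_{t=0}^{L-1}(1-2^{t-L})\ge L-1$ rounds in expectation. Averaging over the coins of a randomized strategy completes the proof. ∎

## 5. CONCLUSIONS

The agreement between recommending and querying extends, approximately, beyond a single round. For noiseless users with affine utilities and convex beliefs, pairs of lotteries with surcharges can be within a factor 25 of the best recommendation in every round, while the expected length of the conversation is within a factor 3 of the best deterministic questionnaire. Insisting on a factor below 4 can make the conversation exponentially longer.

Several questions remain open. The least slack that permits a constant-factor guarantee for pairs lies between 4 and 25. We do not know whether Theorem 1 holds without surcharges or without randomization. For fixed $k\ge3$, we have obtained a constant factor in the number of rounds only by measuring recommendations against $S_{k-1}$; against $S_k$, our bound has the additive term of Theorem 2. Finally, Observation 2 relies on the user distinguishing nearby lotteries, so response models such as the logit model [4] call for a different construction.

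## 6. REFERENCES

[1] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica*, 60(5):993–1008, 1992.

[2] A. Cohen and J.-M. Mirebeau. Adaptive and anisotropic piecewise polynomial approximation. arXiv:1101.1587, 2011.

[3] R. Cohn, S. Singh, and E. Durfee. Characterizing EVOI-sufficient k-response query sets in decision problems. *AISTATS*, PMLR 33:131–139, 2014.

[4] R. D. Luce. *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

[5] Y. Mansour, A. Slivkins, and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *ACM Conf. on Economics and Computation*, 2015.

[6] S. N. Pallone, P. I. Frazier, and S. G. Henderson. Bayes-optimal entropy pursuit for active choice-based preference learning. arXiv:1702.07694, 2017.

[7] P. Vayanos, Y. Ye, D. McElfresh, J. Dickerson, and E. Rice. Robust active preference elicitation. arXiv:2003.01899, 2020.

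[8] P. Viappiani and C. Boutilier. Regret-based optimal recommendation sets in conversational recommender systems. *RecSys '09*, New York, 2009.

[9] P. Viappiani and C. Boutilier. Optimal Bayesian recommendation sets and myopically optimal choice query sets. *Advances in Neural Information Processing Systems 23*, 2010.

[10] P. Viappiani and C. Boutilier. On the equivalence of optimal recommendation sets and myopically optimal query sets. *Artif. Intell.*, 286:103328, 2020.
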